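# Estimation of Nonlinear Quantum State Functions by a Fair-Coin Argument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial functions of a quantum state underlie entropy estimation and entanglement spectroscopy. Yao, Liu, Lin and Wang proved that any normalized degree-$n$ function of this kind can be estimated to precision $\varepsilon$ from $\mathcal O(n/\varepsilon^2)$ copies. Existing arguments rest on trace identities that turn permutations of copies into matrix products. In this paper, we give an elementary proof that uses no such identity, no many-copy observable and no operator recursion. It applies to a known chain of SWAP tests and consists of one observation: the first test that meets two different eigenvectors returns a fair coin, independent of all other outcomes. The same observation handles observable-weighted functions. It also lets us replace the coefficient 1-norm in the sample bound by the maximum modulus of the polynomial on the unit circle.

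## I. Introduction

Purities, integer Rényi entropies and polynomial approximations to the von Neumann entropy are all determined by the moments $\operatorname{Tr}(\rho^j)$ of a state. Joint measurements on several copies give access to these moments at a cost in copies that does not depend on the dimension. The main theorem of Yao, Liu, Lin and Wang [1] states that a normalized linear combination of the first $n$ moments needs only $\mathcal O(n/\varepsilon^2)$ copies. This order is optimal in the worst case [4].

The standard approach, going back to Ekert et al. [2] and Brun [3], starts from the identity

$$
\operatorname{Tr}(P_j\,\rho^{\otimes n})=\operatorname{Tr}(\rho^j), \tag{1}
$$

where $P_j$ cyclically shifts the first $j$ copies. The shifts are in general neither Hermitian nor commuting, so a further construction must turn them into a measurement. Ref. [1] uses a linear combination of unitaries, and Chen et al. [4] use symmetrized observables.

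A second approach runs ordinary SWAP tests in sequence, as in Fig. 1. Zhang et al. [5] showed that parities of the outcomes estimate all the moments. Shi et al. [6] gave a two-register implementation and combined the parities to estimate polynomials. Related circuits are analyzed in Refs. [7, 8] through recursions for signed operators.

In this work, we keep the circuit and estimator of Refs. [5, 6] and give a proof that needs no operator algebra. We read $\operatorname{Tr}(\rho^j)$ as the probability that $j$ independent samples from the spectrum coincide. When they coincide, the parity is $+1$. When they do not, it is a fair coin. The only quantum calculation is the action of one SWAP test on two equal or orthogonal vectors.

```
1: ρ ──┤    ├──
       │ s1 │
2: ρ ──┤    ├──┤    ├──
               │ s2 │
3: ρ ──────────┤    ├──┤    ├──
                       │ s3 │
4: ρ ──────────────────┤    ├──
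```

*Fig. 1. The chain for $n=4$. Box $k$ is a SWAP test with outcome $s_k=\pm1$. Register $k$ is not used after test $k$.*

## II. The Fair-Coin Argument

For a density matrix $\rho\in\mathbb C^{d\times d}$ and real coefficients $\alpha_j$, let

$$
f_n(\rho)=\sum_{j=1}^n\alpha_j\operatorname{Tr}(\rho^j).
$$

As in Ref. [1], $f_n$ is called *normalized* if $\sum_j|\alpha_j|=1$.

The *SWAP test* [9] is the projective measurement of two registers with outcomes $\pm1$ and projectors $(I\pm S)/2$, where $S$ exchanges the registers. The only result we quote is Hoeffding's inequality [10]: the average of $N$ independent samples of a $[-1,1]$-valued variable misses its mean by more than $\varepsilon$ with probability at most $2e^{-N\varepsilon^2/2}$.

**Theorem 1.** *Let $f_n$ be normalized and let $\varepsilon,\delta\in(0,1)$. There is a quantum algorithm that, given*

$$
n\left\lceil \frac{2}{\varepsilon^2}\ln\frac2\delta\right\rceil
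$$

*copies of any unknown state $\rho\in\mathbb C^{d\times d}$, estimates $f_n(\rho)$ to within $\varepsilon$ with probability at least $1-\delta$.*

**Proof.** Take $n$ copies and apply the SWAP test to registers $(1,2),(2,3),\dots,(n-1,n)$, in that order. Call the outcomes $s_1,\dots,s_{n-1}$, and put $t_j=s_1\cdots s_{j-1}$, with $t_1=1$.

Write $\rho=\sum_a\lambda_a|a\rangle\langle a|$ in an orthonormal eigenbasis. We may then regard the input as $|x_1\rangle\cdots|x_n\rangle$, with labels $x_i$ drawn independently from $\lambda$. Fix $j$ and condition on the labels. A test on two equal vectors returns $+1$ and changes nothing, so $t_j=1$ if $x_1=\dots=x_j$.

Otherwise, let $k<j$ be the first index with $x_k\ne x_{k+1}$. The earlier tests return $+1$, and test $k$ receives $|ab\rangle$ with $a\neq b$. It returns each sign with probability $1/2$ and leaves

$$
\frac{|ab\rangle\pm|ba\rangle}{\sqrt2}.
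$$

For either sign, register $k+1$ is an equal mixture of $|a\rangle$ and $|b\rangle$, and the registers after it are untouched. The later tests act on these registers only. Hence $s_k$ is a fair coin independent of all other outcomes, and $t_j$ has conditional mean zero.

Averaging over the labels gives

$$
\mathbb E\,t_j=\Pr[x_1=\dots=x_j]=\sum_a\lambda_a^j=\operatorname{Tr}(\rho^j). \tag{2}
$$

Thus $Y=\sum_j\alpha_jt_j$ lies in $[-1,1]$ and has mean $f_n(\rho)$. By Hoeffding's inequality, it suffices to average $Y$ over $N=\lceil2\varepsilon^{-2}\ln(2/\delta)\rceil$ independent rounds. ∎

This is Theorem 1 of Ref. [1] at full strength, including the logarithmic dependence on $1/\delta$ obtained in its proof. The eigenbasis appears only in the analysis, and the algorithm does not need to know it.

The procedure is also efficient. A SWAP test takes one ancilla qubit, two Hadamard gates and a controlled swap, hence $\mathcal O(\log d)$ elementary gates. Since register $k$ can be reset after test $k$, two data registers suffice [6]. Algorithm 1 summarizes the procedure, which is that of Ref. [6, Sec. III B] up to the choice of which register is kept.

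> **Algorithm 1: SWAP-chain estimation**
>
> **Input:** coefficients $\alpha_1,\dots,\alpha_n$, a number of rounds $N$, and $nN$ copies of $\rho$.
>
> **Output:** an estimate of $f_n(\rho)$.
>
> 1. Load one copy. Set $t\leftarrow1$ and $Y\leftarrow\alpha_1$.
> 2. For $j=2,\dots,n$: test the stored register against a fresh copy, obtaining $s$; discard the older register; set $t\leftarrow st$ and then $Y\leftarrow Y+\alpha_jt$.
> 3. Run steps 1 and 2 a total of $N$ times and return the average of $Y$.

## III. Comparison with existing methods

All the arguments below end with a standard concentration bound. They differ in how they establish an unbiased estimator, so we compare that step.

The proof in Ref. [1] prepares an index register with amplitudes $\sqrt{|\alpha_j|}$, applies controlled rotations and controlled shifts, and evaluates the output with Eq. (1). It can be shortened by drawing $j$ classically with probability $|\alpha_j|$, running a single Hadamard test of $P_j$, and multiplying the outcome by the sign of $\alpha_j$. This version still needs Eq. (1), the analysis of the Hadamard test, and importance sampling. The proof in Ref. [4] needs Eq. (1), symmetrization and the Kadison–Schwarz inequality.

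The shortest earlier argument we know is implicit in Brun [3]. The observable $H=\frac12\sum_j\alpha_j(P_j+P_j^\dagger)$ has norm at most one and, by Eq. (1), expectation $f_n(\rho)$. We do not claim to use fewer lines than this argument. However, it requires Eq. (1) and the spectral measurement of a $d^n\times d^n$ matrix, and an efficient circuit takes further work. Our proof needs neither ingredient, and it analyzes an efficient circuit directly.

The closest earlier work concerns the chain itself. Equation (2) is Theorem 3 of Zhang et al. [5], who expand the Kraus operators of the whole circuit and evaluate traces of products of swaps. Shi et al. also prove it in Appendix A 1 of Ref. [6]; we have not examined that appendix, and the comparison here does not cover it. A quicker derivation than that of Ref. [5] shows that a test weighted by its outcome sends a stored operator $A$ to $(A\rho+\rho A)/2$, and then uses induction. Recursions of this type appear in Refs. [7, 8]. This derivation rests on $\operatorname{Tr}_2[(A\otimes B)S]=AB$, the two-copy form of Eq. (1). Our proof stops at the first mismatch and never calculates what the later tests do.

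| Argument | Operator identity | Further construction | Copies in the largest operator analyzed |
|---|---|---|---|
| Yao et al. [1] | Eq. (1) | Linear combination of unitaries | $n$ |
| Random degree | Eq. (1) | Hadamard test, importance sampling | $n$ |
| Single observable [3] | Eq. (1) | Norm bound, spectral measurement | $n$ |
| Chen et al. [4] | Eq. (1) | Symmetrization, Kadison–Schwarz | All |
| Zhang et al. [5] | Traces of swap products | Kraus expansion | $n$ |
| Recursion, as in [7, 8] | Partial trace of a swap | Induction on signed operators | 2 |
| This work | None | Conditioning on labels | 2 |

*Table I. Ingredients used to obtain an unbiased estimator of $f_n(\rho)$.*

The individual facts in our proof are familiar. Treating copies as independent eigenvector labels is standard in spectrum testing [11]. The use of SWAP tests to distinguish equal from orthogonal states goes back to Refs. [9, 12]. That the surviving register forgets the sign is the orthogonal case of the output formula in Childs et al. [13, Eq. (4)]. Our contribution is to notice that this case alone, applied once, proves the theorem.

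## IV. Applications

The argument gives two further results with little extra work.

### A. Unnormalized polynomials

For arbitrary real coefficients, not all zero, put

$$
p(z)=\sum_{j=1}^n\alpha_jz^j,\qquad \gamma=\sum_{j=1}^n|\alpha_j|,\qquad \Gamma=\max_{|z|=1}|p(z)|.
$$

Rescaling Theorem 1 gives the bound $\mathcal O(n\gamma^2/\varepsilon^2)$ of Refs. [1, 4, 6]. The same estimator in fact obeys a bound in terms of $\Gamma\le\gamma$, which we have not seen stated before.

**Corollary 2.** *The variable $Y$ in Algorithm 1 satisfies*

$$
\mathbb E\,Y^2=\sum_{j,k=1}^n\alpha_j\alpha_k\operatorname{Tr}\big(\rho^{|j-k|+1}\big)\le\Gamma^2. \tag{3}
$$

*Hence $n\lceil3\Gamma^2/\varepsilon^2\rceil$ copies suffice to estimate $f_n(\rho)$ to within $\varepsilon$ with probability at least $2/3$.*

The proof is in Appendix A, along with an example in which $\gamma=1$ and the cost is at most $n+6/\varepsilon^2$ copies. There is no gain when the coefficients have constant or alternating signs, since then $\Gamma=\gamma$. In particular, the corollary does not improve the Taylor-series estimates of entropy and partition functions in Ref. [1].

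### B. Observable-weighted functions

Measuring the last register at the end of each round gives access to the quantities $\operatorname{Tr}(M\rho^j)$.

**Corollary 3.** *Let $M$ be a known observable with $\|M\|\le1$. Theorem 1 and the copy bound of Corollary 2 remain valid with $\sum_j\alpha_j\operatorname{Tr}(M\rho^j)$ in place of $f_n(\rho)$. Moreover, $n\lceil2\varepsilon^{-2}\ln(2n/\delta)\rceil$ copies suffice to estimate all of $\operatorname{Tr}(M\rho),\dots,\operatorname{Tr}(M\rho^n)$ to within $\varepsilon$ simultaneously, with probability at least $1-\delta$.*

The proof is in Appendix B. Apart from the dependence on $\Gamma$, these sample bounds are due to Chen et al. [4, Theorem 1.1 and Corollary 1.3], and circuits for them are given in Ref. [6].

## V. Conclusions

We have proved the $\mathcal O(n/\varepsilon^2)$ bound for polynomial state functions by examining a single SWAP test. A moment is a collision probability, and the first failure to collide multiplies the measured parity by an independent fair sign. The same reasoning gives the exact second moment of the estimator and the observable-weighted bounds.

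The proof uses a common eigenbasis for all the inputs. It therefore does not cover $\operatorname{Tr}[(\rho\sigma)^j]$ for noncommuting $\rho$ and $\sigma$, which Ref. [1] treats as an extension of its main theorem. It would be interesting to find an equally elementary argument for that case.

## Appendix A: Estimating Unnormalized Polynomials

Both appendices use a *restart property*. A SWAP test whose outcome is ignored acts as $X\mapsto(X+SXS)/2$, which fixes $\rho^{\otimes n}$. So if the first $j-1$ outcomes are ignored, the remaining tests form a chain on fresh copies of $\rho$ in registers $j,\dots,n$.

**Proof of Corollary 2.** For $j\le k$ we have $t_jt_k=s_j\cdots s_{k-1}$. By the restart property and Eq. (2), this product has mean $\operatorname{Tr}(\rho^{k-j+1})$. Expanding $Y^2$ gives the equality in Eq. (3), which we rewrite as

$$
\mathbb E\,Y^2=\sum_a\lambda_a\,q(\lambda_a),\qquad q(r)=\sum_{j,k}\alpha_j\alpha_k\,r^{|j-k|}.
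$$

For $0\le r<1$, the Poisson kernel

$$
K_r(\theta)=\sum_{\ell\in\mathbb Z}r^{|\ell|}e^{i\ell\theta}=\frac{1-r^2}{|1-re^{i\theta}|^2}
$$

is nonnegative and has average one. Termwise integration gives

$$
q(r)=\int_0^{2\pi}|p(e^{i\theta})|^2K_r(\theta)\,\frac{d\theta}{2\pi}\le\Gamma^2.
$$

Also $q(1)=p(1)^2\le\Gamma^2$. Since $\sum_a\lambda_a=1$, we obtain $\mathbb E\,Y^2\le\Gamma^2$.

By Eq. (2), $\mathbb E\,Y=f_n(\rho)$ for any coefficients. Chebyshev's inequality then bounds the failure probability of an $N$-round average by $\Gamma^2/(N\varepsilon^2)$. Take $N=\lceil3\Gamma^2/\varepsilon^2\rceil$. ∎

For an example, define the Rudin–Shapiro polynomials [14] by $A_0=B_0=1$ and

$$
A_{m+1}=A_m+z^{2^m}B_m,\qquad B_{m+1}=A_m-z^{2^m}B_m.
$$

The polynomial $A_m$ has $n=2^m$ coefficients, each equal to $\pm1$. The parallelogram law gives $|A_m|^2+|B_m|^2=2n$ on the unit circle. Thus $p(z)=zA_m(z)/n$ has $\gamma=1$ and $\Gamma^2\le2/n$. Corollary 2 then uses at most $n+6/\varepsilon^2$ copies, which saves a factor of order $n$ over Theorem 1 when $\varepsilon\le n^{-1/2}$.

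## Appendix B: Estimating Observable-Weighted Functions

**Proof of Corollary 3.** After the chain, measure $M$ on register $n$ and call the outcome $\mu\in[-1,1]$. Condition on the labels as in the proof of Theorem 1. If all labels equal $a$, then $t_n=1$ and $\mu$ has mean $\langle a|M|a\rangle$. Otherwise, the outcome $s_k$ at the first mismatch is a fair coin independent of all other outcomes. These include $\mu$, because register $n$ is among registers $k+1,\dots,n$. Hence

$$
\mathbb E[\mu\,t_n]=\sum_a\lambda_a^n\langle a|M|a\rangle=\operatorname{Tr}(M\rho^n).
$$

Let $u_j=s_{n-j+1}\cdots s_{n-1}$ be the product of the last $j-1$ test outcomes, with $u_1=1$. The restart property, applied to the last $j$ registers, gives

$$
\mathbb E[\mu\,u_j]=\operatorname{Tr}(M\rho^j),\qquad j=1,\dots,n.
$$

Each $\mu u_j$ lies in $[-1,1]$, so Hoeffding's inequality and a union bound give the simultaneous estimate.

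Finally, $Y_M=\mu\sum_j\alpha_ju_j$ has mean $\sum_j\alpha_j\operatorname{Tr}(M\rho^j)$. For normalized coefficients $|Y_M|\le1$, which gives the copy bound of Theorem 1. For arbitrary coefficients, $u_ju_k$ is a product of $|j-k|$ consecutive test outcomes and so has mean $\operatorname{Tr}(\rho^{|j-k|+1})$. By Eq. (3),

$$
\mathbb E\,Y_M^2\le\mathbb E\Big[\Big(\sum_j\alpha_ju_j\Big)^2\Big]\le\Gamma^2,
$$

and Chebyshev's inequality gives the copy bound of Corollary 2. ∎
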